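# A Sharp Limit to the Regularity Condition for Vector Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amahroq and Gadhi obtained Karush-Kuhn-Tucker multipliers for the constraint $0\in F(x)$ from a regularity condition on approximations of the support functions of $F$, together with semicontinuity assumptions. We determine how far the latter can be dropped when $F$ is Hausdorff continuous and has closed convex values, with a fixed closed barrier cone, in a space of dimension $m\ge2$. Let $\kappa$ be the regularity constant, and let the approximations be convex, weak-star closed and of diameter at most $d$. Whenever $\kappa<(m-1)d$, we construct regular, locally Lipschitz, finite-dimensional problems with no linear error bound and no multipliers. Whenever $\kappa>(m-1)d$, an error bound holds with rate $\kappa-(m-1)d$, and this rate is optimal over all Banach domains.

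**2020 Mathematics Subject Classification:** Primary 90C29; Secondary 49J52, 49J53.

**Key words:** Approximation, Error bound, Karush-Kuhn-Tucker multipliers, Regularity condition, Support function.

## 1. Introduction

Multiplier rules for inclusion constraints are often expressed through support functions. Dien [5] treated locally Lipschitz data by means of the Clarke subdifferential. Amahroq and Gadhi [2] replaced it by the approximations of Jourani and Thibault [12], in the pointwise form of Allali and Amahroq [1]. Their problem is

$$(P):\quad f(x)\to M\text{-optimal}\quad\text{subject to } 0\in F(x),$$

where $f$ maps a Banach space $X$ into $\mathbb R^n$ and $M\ne -M$ is a convex cone. Besides a regularity condition, [2, Theorem 2] assumes that the approximations of the support functions are upper semicontinuous (hypotheses (i) and (v) there). This is restrictive, since for a differentiable function and its derivative it amounts to continuous differentiability.

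For single-valued constraints, much is known without such continuity. Halkin [10] proved a multiplier rule for merely differentiable data. Ekeland [7] obtained an open mapping theorem from Gâteaux derivatives. Jaramillo, Lajara and Madiedo [11] and Gutú and Jaramillo [9] obtained such theorems for pseudo-Jacobians satisfying a chain rule condition. Cibulka, Fabian and Kruger [3] estimated openness at a point in finite dimensions. None of these criteria involves a loss that grows with the dimension.

We show that such a loss is unavoidable for convex-valued constraints, and we compute it. Under the assumptions listed in the abstract, $\kappa>(m-1)d$ implies

$$\operatorname{dist}(x,F^{-1}(0))\le\frac{\operatorname{dist}(0,F(x))}{\kappa-(m-1)d}\tag{1}$$

near the reference point. Our main result is a family of examples on the spaces $\ell_\infty^J$, with $J$ finite, showing that the denominator cannot be increased for any $m\ge 2$. When $\kappa<(m-1)d$, both the error bound and the multiplier rule can fail. On Euclidean domains they can fail when $\kappa<\sqrt{m-1}\,d$, so even there no ratio $\kappa/d$ suffices in all dimensions. We do not determine the exact Euclidean threshold.

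Section 2 contains the definitions and a selection lemma. The examples are constructed in Section 3, and (1) is proved in Section 4. Section 5 applies both results to $(P)$.

## 2. Preliminaries

Let $X$ be a Banach space with closed unit ball $\mathbb B_X$, and let $Y$ be a normed space of finite dimension $m\geq 1$. The mapping $F:X\rightrightarrows Y$ has nonempty closed convex values. Put

$$C=\{x:0\in F(x)\},\qquad C_F(y^*,x)=\sup_{y\in F(x)}\langle y^*,y\rangle .$$

As in [2], the barrier cone $Y_F^*=\{y^*:C_F(y^*,x)<\infty\}$ is assumed closed and independent of $x$. Let $S_F$ be the set of its unit vectors. If $x\notin C$, then $\operatorname{dist}(0,F(x))=\max_{y^*\in S_F}(-C_F(y^*,x))$.

DEFINITION 1 [1]. *A set $A\subset X^*$ is an approximation of a real function $g$ at $x$ if $g(x+h)-g(x)\in\langle A,h\rangle+o(\|h\|)$ as $h\to0$.*

DEFINITION 2. *Let $\kappa>0$ and $d\ge0$. We call $F$ $(\kappa,d)$-regular at $\bar x\in C$ if there are $\delta>0$ and a neighborhood of $\bar x$ on which $F$ is Hausdorff continuous and the following holds. For every $x$ in it and every $y^*\in S_F$, the function $C_F(y^*,\cdot)$ has at $x$ a convex $w^*$-closed approximation $A(y^*,x)$ of diameter at most $d$, and*

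$$\forall x^*\in A(y^*,x)\ \ \exists\,\xi\in\delta\mathbb B_X:\qquad C_F(y^*,x)+\langle x^*,\xi\rangle\ge\kappa\delta .\tag{2}$$

With $A(\cdot,x)$ extended by positive homogeneity, (2) is the regularity condition of [2, Definition 3] with $\gamma=\kappa\delta$. It gives $\|x^*\|\ge\kappa$ whenever $C_F(y^*,x)\le0$. No semicontinuity of $A$ is assumed.

The next lemma is a special case of known selection theorems; see Uspenskij [13] and Gutev [8].

LEMMA 1. *Let $\Delta$ be a $p$-simplex, $Z$ a topological space, and $G\subset\Delta\times Z$ an open set whose fibres $G(t)$ are nonempty and $(p-1)$-connected. Then $G$ has a continuous selection.*

*Proof.* In stages $j=0,\dots,p$ we build a finite complex $L$, a map $g:L\to Z$, and closed sets $N_v\subset\Delta$ indexed by the vertices. We require that vertices from distinct stages whose sets contain a common point $t$ span a simplex mapped into $G(t)$.

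At stage $j$, for $s\in\Delta$, the earlier vertices $v$ with $s\in N_v$ span a subcomplex of dimension less than $j$, mapped into $G(s)$. Extend $g$ within $G(s)$ over a cone on this subcomplex. Assign to the new vertex a closed neighborhood of $s$ which misses every earlier $N_v$ not containing $s$, and on which $G(t)$ contains the image of the cone. Attach finitely many such cones, so that the interiors of their neighborhoods cover $\Delta$.

Now triangulate $\Delta$ so finely that the star of each $j$-simplex lies in $N_v$ for some vertex $v$ of stage $j$. Sending the barycenter of the simplex to $v$ defines a simplicial map on the barycentric subdivision. Its composition with $g$ is a selection. □

## 3. The Examples

THEOREM 1. *Let $m\ge2$, $1<q\le\infty$, $1/q+1/r=1$, $\rho\ge0$ and $0<\varepsilon<1$. There exist a finite-dimensional space $X=\ell_q^J$, with points $x=(x',v)$, $v\in\mathbb R$, and a locally Lipschitz mapping $F$ from $X$ to Euclidean $\mathbb R^m$, such that:*

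*(a) $0\in C$, and $F$ is $(\kappa,1+\varepsilon)$-regular at $0$ with $\kappa=(m-1+\rho^r)^{1/r}-\varepsilon$;*

*(b) $C\subset\{-\rho\le v\le0\}$, and $\operatorname{dist}(0,F(0,v))\le\rho v+v^2$ for $v\ge0$;*

*(c) the last coordinate of each element of $A(y^*,x)$ has modulus at most $|\rho+2v|$.*

COROLLARY 1. *Let $m\ge2$ and $\kappa,d>0$. If $\kappa>(m-1)d$, no larger denominator in (1) is valid for all $(\kappa,d)$-regular mappings on the spaces $\ell_\infty^J$. If $\kappa<(m-1)d$, some such mapping has no local linear error bound. The latter also occurs on a Euclidean space if $\kappa<\sqrt{m-1}\,d$.*

*Proof.* By (b), $\operatorname{dist}((0,v),C)\ge v$ for $v>0$. Multiply $F$ by $d/(1+\varepsilon)$, with $\varepsilon$ small. For the first assertion take $q=\infty$ and $\rho=\kappa(1+\varepsilon)/d-(m-1)+\varepsilon$. For the others take $\rho=0$, with $q=\infty$ or $q=2$. □

The support functions of $F$ will be partial conjugates of functions that we call blocks. The inductive step adds variables and moves the approximations farther from the origin, while hardly changing their diameter.

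Fix $\beta\in(0,1)$ and put

$$p=m-1,\qquad\Gamma=p+1,\qquad\tau_0=\frac{\beta}{8\Gamma},\qquad b=\frac1{\tau_0},\qquad d_0=1+2p\beta .$$

We write $|\cdot|$ for the Euclidean norm, and $\eta'=(\eta_2,\dots,\eta_k)$ for $\eta\in\mathbb R^k$. The notation $\eta\sim\eta^0$ means that, for each $i$, either $\eta_i=\eta_i^0$ or both lie in $[-b,b]$. For a function $\Psi(z,\eta)$ we put

$$\widehat\Psi(w,z)=\min_\eta\{\langle\eta,w\rangle+\Psi(z,\eta)\}.$$

DEFINITION 3. *Let $1\le k\le p$, $k-1\le\alpha\le k$, $\varepsilon>0$ and $B\ge b$. Let $W:\mathbb R^N\to\mathbb R$ be Lipschitz and positively homogeneous, with $W(z)>\Gamma\|z\|_q$ for $z\ne0$. A continuous $\Psi:\mathbb R^N\times\mathbb R^k\to\mathbb R$ is a block with data $(\alpha,\varepsilon,W,B)$ if it satisfies (B1) and (B2).*

**(B1)** Each $\Psi(z,\cdot)$ is convex with superlinear growth, and $\Psi(z,0)\ge0$. The function $\Psi(0,\cdot)$ is differentiable, and its minimum value $0$ is attained at $0$ and only within $[-b,b]^k$. The difference $\Psi(z,\eta)-W(z)$ is bounded for $z\in\mathbb R^N$ and $\eta$ in any bounded set.

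**(B2)** For every $(w,z)$ and every minimizer $\eta^0\in[-B,B]^k$ in the definition of $\widehat\Psi(w,z)$, there is a nonempty compact convex set $A\subset\mathbb R^k\times\mathbb R^N$ with the following properties, where $u=(\nu,h)\to0$.

- (a) $\widehat\Psi(w+\nu,z+h)\ge\widehat\Psi(w,z)+\min\langle A,u\rangle-o(|u|)$.
- (b) There is $\eta=\eta(u)$ such that, for each $i$, either $\eta_i,\eta_i^0\in[-b,b]$ or $\eta_i-\eta_i^0=O(|u|)$, and
$$\langle\eta,w+\nu\rangle+\Psi(z+h,\eta)\le\widehat\Psi(w,z)+\max\langle A,u\rangle+o(|u|).$$
- (c) The $\ell_r$-diameter of $A$ is at most $d_0+\varepsilon$, and every $(\eta,z^*)\in A$ satisfies
$$\eta\sim\eta^0,\qquad\|(\eta,z^*)\|_r^r\ge\alpha-\varepsilon,\qquad\|(\eta',z^*)\|_r^r\ge k-1-\varepsilon .$$
- (d) For $(\eta,z^*)\in A$, both $z^*$ and $\langle z^*,z\rangle-W(z)$ are bounded independently of $(w,z,\eta^0)$.

By (a) and (b), $A$ is an approximation of $\widehat\Psi$ at $(w,z)$. We call $(k,\alpha)$ *attainable* if, for every $\varepsilon>0$, there are $N$ and $W$ for which a block exists for every $B\ge b$.

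LEMMA 2. *If $(k,\alpha)$ is attainable, so is $(k,\min\{\alpha+\beta^r,k\})$.*

*Proof.* Let $0<\mu<\beta/4$. We construct blocks with tolerance $O(\mu)$, where the implied constant depends only on $p$ and $r$.

**Step 1: construction.** Take $N$ and $W$ for $(k,\alpha)$ with tolerance $\mu$. The new variable is $x=(\xi,z)\in\mathbb R^k\times\mathbb R^N$. Put $I_1=[-\beta,1]=[c-l,c+l]$ and $I_i=[-\beta,\beta]$ for $i\ge2$. Choose $K$ with $K\mu>\max\{2\Gamma,2bk/\tau_0\}$, and set $K_i=K$ for $i\ge2$. Let

$$G_0(x)=W(z)-K\mu\sum_{i\ge2}|\xi_i|,$$

and choose $G$ positively homogeneous and smooth off $0$, with $|G(x)-G_0(x)|\le\mu\|x\|_q$. For $K_1\ge K$ put $\Lambda=K_1\mu$ and

$$\Theta(x)=(\xi_1-G(x)/\Lambda,\ \xi',\ z),$$
$$W_1(x)=W(z)+K_1\big((c+\mu)\xi_1+l|\xi_1|\big)+K(\beta-\mu)\sum_{i\ge2}|\xi_i| .$$

We have $W_1(x)\ge W(z)+2\Gamma\|\xi\|_1\ge\Gamma_1\|x\|_q$, with $\Gamma_1>\Gamma$ independent of $K_1$. Fix $K_1$ so large that $\|\nabla G\|_r\le\mu\Lambda$ and $W_1(\Theta(x))>\Gamma\|x\|_q$ for $x\ne0$. The new homogeneous function is $W_1\circ\Theta$. It does not depend on $B$.

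Given $B$, take a block $\Psi$ with data $(\alpha,\mu,W,K_1(B+1))$. Let $\tau:\mathbb R\to[0,1]$ be smooth, even, compactly supported, nonincreasing on $[0,\infty)$, and equal to $1$ on $[-1,1]$. Put $T(t)=\int_0^t\tau$. Let $\hat\tau$ be a fixed smooth function of $\tau$ such that $\hat\tau=\tau$ where $\tau\ge2\tau_0$, and $\max\{\tau,\tau_0\}\le\hat\tau\le2\tau_0$ elsewhere. By the choice of $\tau$, we can make $\sup|\hat\tau'|$ as small as we wish.

For small $\varepsilon_0\in(0,\mu]$ put $s(x)=\varepsilon_0|x|^2/(1+|x|^2)$. Then

$$s\le\varepsilon_0\min\{1,|x|\},\qquad|\nabla s|\le\varepsilon_0,\qquad0\le\langle\nabla s,x\rangle\le2s .$$

Define

$$\theta_i=\hat\tau(\xi_i)\eta_i,\quad e_i=\operatorname{dist}(\theta_i,I_i),\quad R_i=\sqrt{\xi_i^2+s^2},\quad S_i=\sqrt{R_i^2+e_i^4},$$
$$P=c\xi_1+l(R_1-s)-\eta_1T(\xi_1),\qquad\chi=R_1^2/S_1^2,$$

with $\chi P=0$ at $x=0$. In this proof $f=\sum_i f_i$, where

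$$f_1=K_1(\mu\xi_1+\chi P)+K_0(e_1^2+e_1^4),\qquad f_i=K\big(\beta S_i-\mu R_i-\eta_iT(\xi_i)\big)\quad(i\ge2).$$

For $i\ge2$, $f_i$ is convex in $\eta_i$. The function $\chi P$ is $C^1$ in $\eta_1$, and affine where $e_1=0$. We have $|P|\le(1+|\eta_1|)R_1$, $|\partial_{\eta_1}P|\le R_1$ and $|\eta_1|\le(1+e_1)/\tau_0$. Since $\chi=(1+(e_1/\sqrt{R_1})^4)^{-1}$, also $R_1|\partial_{e_1}\chi|\le4e_1$ and $R_1|\partial^2_{e_1}\chi|=O(1)$. Hence $\partial^2_{\eta_1}(\chi P)=O(1+e_1)$. We fix $K_0>0$, depending only on $K_1$ and $\tau_0$, so that $f_1$ is convex in $\eta_1$.

For $x\ne0$ put

$$Y_1=c+\mu+l\xi_1/R_1,\qquad Y_i=(\beta-\mu)\xi_i/R_i\quad(i\ge2).$$

Let $\widetilde Y_i=Y_i$ for $i\ge2$. Let $\widetilde Y_1$ be a smooth function of $Y_1$ which equals $Y_1$ when $Y_1\le1-2\mu$ and lies in $[1-2\mu,1-\mu]$ otherwise. Put $y_i(x,\eta)=K_i(\theta_i-\widetilde Y_i)$. Since $[\widetilde Y_i-\mu,\widetilde Y_i+\mu]\subset I_i$,

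$$|y_i|\le b\quad\Longrightarrow\quad e_i=0\ \text{ and }\ |\eta_i|\le b .\tag{3}$$

For small $\sigma\in(0,1]$ define

$$\varphi(x,\eta)=f(x,\eta)+\sigma s(x)\,\Psi\Big(\frac z{\sigma s(x)},\,y(x,\eta)\Big),\qquad\varphi(0,\eta)=f(0,\eta).$$

The new block will be $\varphi(\Theta(x),\eta)$. The small parameters are chosen in the order $\sup|\hat\tau'|$, $\varepsilon_0$, $\sigma$.

We check (B1). For bounded $\eta$, the last term of $\varphi$ is $W(z)+O(s)$. Thus $\varphi$ is continuous, and it is convex and superlinear in $\eta$. The function

$$\varphi(0,\eta)=K_0(e_1^2+e_1^4)+K\beta\sum_{i\ge2}e_i^2$$

is differentiable and vanishes exactly on $\prod_i I_i$. Since $T$ is bounded and $(1-\chi)R_1\le e_1^2$, the difference $\varphi-W_1$ is bounded for bounded $\eta$. Finally, $\varphi(x,0)\ge W_1(x)-O(s)\ge0$ for small $\varepsilon_0$.

**Step 2: (B2) at the origin.** Let $x=\Theta(h)$ with $h\to0$. For bounded $\eta$,

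$$\varphi(x,\eta)=\Lambda h_1+(G_0-G)(h)+\sum_i\psi_i(x,\eta_i)+O(|h|^2),$$

where $\psi_1=K_1\chi P+K_0(e_1^2+e_1^4)$ and $\psi_i=K(\beta S_i-\eta_i\xi_i)$ for $i\ge2$. Fix $w$ and a minimizer $\eta^0$ at $(w,0)$.

If $w_i\ne0$, the coordinate $\eta_i^0$ is unique and lies outside $I_i$. Uniformly for $\eta_i$ near it, $\psi_i(x,\eta_i)-\psi_i(0,\eta_i)$ equals $O(|h|^2)$ for $i=1$, and $-K\eta_ih_i+O(|h|^2)$ for $i\ge2$.

If $w_i=0$, the minimizing coordinates fill $I_i$. In this case $\psi_i(x,\eta_i)\ge-K_ie_i|\xi_i|-O(|h|^2)$ for all $\eta_i$. Moreover $\psi_i=O(|h|^2)$ at an endpoint of $I_i$ maximizing $\eta_i\xi_i$.

Let $x_0^*$ have first coordinate $\Lambda$, coordinates $-K\eta_i^0$ for those $2\le i\le k$ with $w_i\ne0$, and zeros elsewhere. Take

$$A=\{(\eta,x^*):\ \eta_i\in I_i\text{ if }w_i=0,\ \ \eta_i=\eta_i^0\text{ if }w_i\ne0,\ \ \|x^*-x_0^*\|_r\le\mu\}.$$

By convexity and local uniform convergence, the minimizers at $(w+\nu,h)$ approach the set of minimizers at $(w,0)$. The preceding estimates therefore give (a). Choosing the indicated endpoints when $w_i=0$, and $\eta_i^0$ otherwise, gives (b). The diameter of $A$ is at most $d_0+2\mu$, and $\|x^*\|_r\ge\Lambda-\mu>\Gamma$. Thus (c) and (d) hold too.

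**Step 3: approximations away from the origin.** We first treat $\varphi$ without $\Theta$. Fix $(w_0,x_0)$ with $x_0\ne0$, and a minimizer $\eta^0\in[-B,B]^k$. Invert $y=y(x,\eta)$ as $\eta=\eta(x,y)$, and put

$$g(w,x,y)=\frac{\langle\eta(x,y),w\rangle+f(x,\eta(x,y))}{\sigma s(x)},\qquad Z(x)=\frac z{\sigma s(x)} .$$

Then $\widehat\varphi(w,x)=\sigma s(x)\min_y\{g(w,x,y)+\Psi(Z(x),y)\}$. The function $g$ has a locally Lipschitz gradient. It is a sum of convex functions of the separate $y_i$, each affine on $[-b,b]$ by (3).

Write $y^0=y(x_0,\eta^0)$, $Z_0=Z(x_0)$, $\omega(w,x)=\nabla_yg(w,x,y^0)$ and $\omega_0=\omega(w_0,x_0)$. By convexity, $y^0$ is a minimizer for $\widehat\Psi(\omega_0,Z_0)$. Let $A$ be the corresponding set from (B2). For $(y,z^*)\in A$ define

$$Q_{y,z^*}(w,x)=\sigma s(x)\big[g(w,x,y)-\langle\omega_0,y-y^0\rangle+\Psi(Z_0,y^0)+\langle z^*,Z(x)-Z_0\rangle\big].$$

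These functions are $C^1$, depend affinely on $(y,z^*)\in A$, and all equal $\widehat\varphi$ at $(w_0,x_0)$.

The function $g(w,x,\cdot)$ lies above its tangent at $y^0$, and coincides with it at every $y\sim y^0$. Hence (a) for $\Psi$, applied to $\widehat\Psi(\omega(w,x),Z(x))$, gives

$$\widehat\varphi(w,x)\ge\min_AQ_{y,z^*}(w,x)-o(|u|),\qquad u=(w-w_0,x-x_0).$$

At the point supplied by (b) for $\Psi$, $g$ differs from its tangent by $O(|u|^2)$. That point therefore gives the upper estimate $\max_AQ_{y,z^*}(w,x)+o(|u|)$. In view of (3), the compact convex set

$$A_1=\{\nabla Q_{y,z^*}(w_0,x_0):(y,z^*)\in A\}$$

satisfies (a) and (b) for $\varphi$.

Write $x=x_0$ from now on. Differentiation shows that the elements of $A_1$ are the pairs $(\eta,x^*)$ with $\eta=\eta(x,y)\sim\eta^0$ and $x^*=\nabla_xf(x,\eta)+(0,z^*)+E$, where

$$E=-\sigma s\sum_i\omega_{0,i}\nabla_xy_i+\sigma\big[\Psi(Z_0,y^0)-\langle z^*,Z_0\rangle-\langle\omega_0,y-y^0\rangle\big]\nabla s .$$

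The vector $-\omega_0$ is a subgradient of $\Psi(Z_0,\cdot)$ at $y^0$, so it is uniformly bounded by (B1). The bracket is bounded by (B1) and (d), and $s\nabla_xy_i$ is bounded. Thus $E=O(\sigma)$.

Let $D_i$ be the derivative of $f_i$ in $\xi_i$, with $s$, $e_i$ and $\eta_i$ held fixed. The derivatives of $f_i$ in $s$ and $e_i$ are bounded independently of the small parameters. Also $|\nabla s|\le\varepsilon_0$, and $e_i$ is Lipschitz in $x$ with constant $B\sup|\hat\tau'|$. So we can arrange that

$$\|x^*-(D,z^*)\|_r\le\mu .\tag{4}$$

For (d), the formulas for $f_i$ show that $D$ and $\langle D,\xi\rangle-(W_1(x)-W(z))$ are bounded. Moreover $\langle z^*,z\rangle=\sigma s\langle z^*,Z_0\rangle=W(z)+O(1)$. The remainder in (4) has bounded inner product with $x$. Indeed, $0\le\langle\nabla s,x\rangle\le2s$, the function $\hat\tau'$ has compact support, and $\widetilde Y_i$ is a function of $t=\xi_i/s$ whose derivative is $O((1+|t|)^{-3})$. This proves (d).

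**Step 4: verification of (c).** We use two elementary facts:

$$e_i=0\ \Longrightarrow\ D_i=K_i(Y_i-\eta_i\tau(\xi_i));\qquad|\xi_i|\ge s/\mu\ \Longrightarrow\ |Y_i|\ge\beta-2\mu .\tag{5}$$

Two elements of $A$ differ in $y_i$ only if both values lie in $[-b,b]$. In that case (3) and (5) give

$$|\Delta\eta_i|\le\frac{2b}{K\tau_0}\le\frac\mu k,\qquad|\Delta D_i|=\frac{\tau}{\hat\tau}|\Delta y_i|\le|\Delta y_i| .$$

Together with (4), this yields $\operatorname{diam}A_1\le d_0+4\mu$.

*Claim. Suppose that $|\eta_i|,|D_i|\le\Gamma$ and, if $i=1$, that $\eta_1<1-3\mu$. Then $D_i=-y_i$ and $|\theta_i-Y_i|\le\mu$.*

If $\tau(\xi_i)\ne\hat\tau(\xi_i)$, then $|\xi_i|>1\ge s/\mu$ and $|\eta_i\tau(\xi_i)|\le|\theta_i|\le\beta/4$. By (5), $|D_i|\ge K(3\beta/4-2\mu)\ge K\mu>\Gamma$, which is excluded. Hence $\eta_i\tau(\xi_i)=\theta_i$.

Suppose next that $e_i>0$. For $i\ge2$ we have $|\theta_i|>\beta$ and $|\beta\xi_i/S_i-\mu\xi_i/R_i|\le\beta-\mu$, so again $|D_i|\ge K\mu$. For $i=1$ we must have $\theta_1<-\beta$. With $s$ fixed, $P$ vanishes at $\xi_1=0$. By the monotonicity of $\tau$, its derivative between $0$ and $\xi_1$ is at least $-\beta-\theta_1>0$. Thus $P$ and $\partial_{\xi_1}\chi$ both have the sign of $\xi_1$, and $D_1\ge K_1\mu$. Both cases are excluded.

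Therefore $e_i=0$ and $D_i=K_i(Y_i-\theta_i)$, whence $|\theta_i-Y_i|\le\mu$. For $i=1$ this gives $Y_1<1-2\mu$, so $\widetilde Y_1=Y_1$. The claim follows.

If $|\eta_i|$ or $|D_i|$ exceeds $\Gamma$ for some $i\ge2$, the next inequality is trivial. Otherwise $D'=-y'$, and it follows from (c) for $\Psi$:

$$\|(\eta',D,z^*)\|_r^r\ge k-1-\mu .\tag{6}$$

It remains to show that

$$\|(\eta,D,z^*)\|_r^r\ge\min\{\alpha+\beta^r,k\}-O(\mu).\tag{7}$$

If $\eta_1\ge1-3\mu$, this follows from (6). It is trivial if $\|z^*\|_r$, or some $|\eta_i|$ or $|D_i|$, exceeds $\Gamma$. In the remaining case $D=-y$, so $\|(D,z^*)\|_r^r\ge\alpha-\mu$.

Suppose, in this case, that $|\xi_i|<s/\mu$ for all $i$. For small $\varepsilon_0$ we then have $|z|\ge|x|/2$ and $|Z_0|\ge1/(2\varepsilon_0)$. By (d), $\langle z^*,Z_0\rangle\ge\Gamma_1\|Z_0\|_q-O(1)$. This forces $\|z^*\|_r>\Gamma$, a contradiction. So $|\xi_i|\ge s/\mu$ for some $i$, and (5) and the claim give $|\eta_i|\ge|\theta_i|\ge\beta-3\mu$. This proves (7). With (4) and (6), we obtain (c).

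Finally, $\Theta$ is smooth and nonzero off the origin. Composing with it replaces $x^*$ by $x^*-x_1^*\nabla G/\Lambda$. This linear map changes norms by a factor between $1-\mu$ and $1+\mu$, and it preserves (d) by Euler's identity. Hence $\varphi(\Theta(x),\eta)$ is a block with tolerance $O(\mu)$. □

*Proof of Theorem 1.* The pair $(1,0)$ is attainable, with $N=0$ and $\Psi(\eta)=\eta^2$. Finitely many applications of Lemma 2 lead from $(k,k-1)$ to $(k,k)$. For $k<p$, adding a new first coordinate through $\eta_0^2+\Psi(z,\eta)$ leads from $(k,k)$ to $(k+1,k)$. Hence $(p,p)$ is attainable.

Choose $2p\beta<\varepsilon/2$, and take a block with $k=\alpha=p$, $B=b+1$ and a small tolerance $\varepsilon'<\varepsilon/2$. By (B1), for small $a>0$ all minimizers lie in $[-B,B]^p$ when $|w|,|z|\le2a$. There $\widehat\Psi$ has uniformly bounded approximations, and is therefore Lipschitz.

The subgradients $\zeta$ of $\Psi(z,\cdot)$ at $0$ tend to $0$ as $z\to0$. We have $\widehat\Psi(\cdot,z)\le\Psi(z,0)$, with equality at $-\zeta$. So there is a closed ball $B_0$ about the origin, of radius at most $a$, on which

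$$\max_{|t|\le a}\widehat\Psi(w-t,z)=\Psi(z,0)\ge0 .\tag{8}$$

For $x=(x',v)\in\mathbb R^{p+N}\times\mathbb R$, let $(w,z)$ be the Euclidean projection of $x'$ onto $B_0$. Define

$$H(t,x)=\widehat\Psi(w-t,z)+\rho v+v^2,$$
$$F(x)=\{(\eta,\lambda)\in\mathbb R^p\times\mathbb R:\ \lambda\ge\langle t,\eta\rangle+H(t,x)\text{ for all }|t|\le a\}.$$

This mapping is locally Lipschitz, with nonempty closed convex values. Since $H(\cdot,x)$ is concave and continuous, biconjugation shows that $Y_F^*$ is generated by the vectors $(t,-1)$ with $|t|\le a$, and that $C_F((t,-1),x)=-H(t,x)$. Assertion (b) and $0\in C$ follow from (8).

For $x$ near $0$ and $y^*=(t,-1)/\sqrt{1+|t|^2}$, take

$$A(y^*,x)=-\big(A\times\{\rho+2v\}\big)\big/\sqrt{1+|t|^2},$$

where $A$ is the set of (B2) at $(w-t,z)$. This gives (c) and diameter at most $1+\varepsilon$. Each element has norm at least $(p-\varepsilon'+|\rho+2v|^r)^{1/r}/\sqrt{1+a^2}$. By (8), $C_F(y^*,x)\ge-|\Psi(z,0)+\rho v+v^2|$, and this bound tends to $0$ with $x$. For small $a$ and $\varepsilon'$, (2) therefore holds near $0$ with $\delta=1$. □

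REMARK 1. Suppose that $Y$ is Euclidean and $F(x)=g(x)+Q$, with $g$ locally Lipschitz and $Q$ closed and convex. The distance to $Q$ is differentiable off $Q$. So at $x\notin C$, the function $\operatorname{dist}(0,F(\cdot))$ has the approximation $-A(y^*,x)$, where $y^*$ is the unique maximizer. Ekeland's principle then gives the rate $\kappa$, with no loss. Corollary 1 shows that this chain rule, stated in [2, Corollary 3], needs additional hypotheses for general convex-valued mappings.

## 4. The Error Bound

The next lemma is in the spirit of metric critical point theory [4]. Its subdivision argument is modelled on Goursat's proof of Cauchy's theorem. We write $\mathbb D^k$ for the closed $k$-disc, and all homotopies of discs fix the boundary.

LEMMA 3. *Let $g$ be continuous on an open ball $\Omega\subset X$. Suppose that, wherever $g>0$, it has a convex $w^*$-closed approximation of diameter at most $d$ whose elements have norm at least $\kappa$. Let $0<\rho<\kappa-kd$, $a>b>0$ and $x_0+\rho^{-1}(a-b)\mathbb B_X\subset\Omega$. Put*

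$$U=\{x\in\Omega:\max\{g(x),b\}+\rho\|x-x_0\|<a\},\qquad V=U\cap\{g<b\}.$$

*Then every continuous $u:(\mathbb D^k,\partial\mathbb D^k)\to(U,V)$ is homotopic in $U$ to a map into $V$.*

*Proof.* Let $k=0$, and suppose that the path component $U_0$ of the point $u$ misses $V$. Then $S=\{x\in U_0:g(x)+\rho\|x-u\|\le g(u)\}$ is closed in $X$. Ekeland's principle [6] gives $x\in S$ minimizing $g+\rho\|\cdot-x\|$ on $S$. Separating the approximation $A$ at $x$ from a dual ball, we find a unit vector $\xi$ with $\sup\langle A,\xi\rangle<-\rho$. For small $t>0$, the point $x+t\xi$ lies in $S$ and contradicts minimality.

Let $k\ge1$, and assume the lemma in lower dimensions. Choose $\rho'$ with $\rho+d<\rho'<\kappa-(k-1)d$. Write

$$N(x,c)=\{x'\in U:g(x')+\rho\|x'-x\|<c\},$$

and take $a'<a$ with $u(\mathbb D^k)\subset N_0:=N(x_0,a')$. Call $(u,N,\lambda)$ an *obstruction* if:

- $N=N(x,c)\subset N_0$ for some $x,c$, and $\lambda\ge b$;
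- $u$ maps $\mathbb D^k$ into $N$ and $\partial\mathbb D^k$ into $\{g<\lambda\}$;
- $u$ is not homotopic in $U$ to a map into $N\cap\{g<\lambda\}$.

If the lemma fails, $(u,N_0,b)$ is an obstruction.

*Refining an obstruction.* Let $(u,N,\lambda)$ be an obstruction, $\delta>0$, and

$$0<D<\min\{b,\ a-a',\ \lambda-\max\nolimits_{\partial\mathbb D^k}g\circ u\}.$$

We produce an obstruction $(u',N',\lambda')$ with $\lambda'\ge\lambda$ and $N'=N(x',g(x')+\eta)\subset N$, where $x'\in N$ and $0<\eta\le\delta$, such that

$$|g(x')-\lambda'|<\delta,\qquad\sup\|u'-x'\|\le\frac{D+2\delta}{\rho'},\qquad g\circ u'<\lambda'-D\ \text{ on }\partial\mathbb D^k.\tag{9}$$

Let $\lambda'\ge\lambda$ be the infimum of $\max g\circ\tilde u$ over all maps $\tilde u$ into $N$ that are homotopic to $u$ in $U$. Choose one with $\max g\circ\tilde u<\lambda'+\delta$, and put $\ell=\lambda'-D$. Take $0<\eta\le\delta$ so small that $\tilde u$ satisfies the inequalities defining $N$ and $N_0$ with margin $\eta$. Triangulate $\mathbb D^k$ so that, on each simplex $\sigma$,

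$$\operatorname{osc}_\sigma(g\circ\tilde u)+\rho'\operatorname{diam}\tilde u(\sigma)<\eta/(k+1).$$

Call $\sigma$ *high* if there is $x_\sigma\in\tilde u(\sigma)$ with $g(x_\sigma)\ge\ell$. No simplex of $\partial\mathbb D^k$ is high. For high $\sigma$ put

$$U_\sigma=\Big\{x\in\Omega:\max\{g(x),\ell\}+\rho'\|x-x_\sigma\|<g(x_\sigma)+\tfrac{1+\dim\sigma}{k+1}\,\eta\Big\}.$$

This set contains $\tilde u(\sigma)$ and the sets attached to the high faces of $\sigma$. Since $\ell>\max\{0,b-(a-a')\}$, it is contained in $U$ and satisfies the ball condition of the lemma. Also $U_\sigma\subset N_\sigma:=N(x_\sigma,g(x_\sigma)+\eta)\subset N$.

Apply the induction hypothesis with $\rho'$, skeleton by skeleton. This gives a homotopy of $\tilde u$ on the $(k-1)$-skeleton which fixes the simplices that are not high, and moves each high $\sigma$ within $U_\sigma$ into $\{g<\ell\}$. For a high $k$-simplex $\sigma$, attach the homotopy of $\partial\sigma$ to $\tilde u|_\sigma$ as a collar. We obtain a disc $u_\sigma$ in $U_\sigma$ with boundary in $\{g<\ell\}$.

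These discs, together with $\tilde u$ on the remaining simplices, form a map homotopic to $\tilde u$ in $U$. By the definition of $\lambda'$, some $(u_\sigma,N_\sigma,\lambda')$ must be an obstruction. For this simplex $g(x_\sigma)+\eta>\lambda'$, and (9) follows with $x'=x_\sigma$.

*Passing to the limit.* Iterate with $D_n\downarrow0$ and $\delta_n=D_n/n$. We obtain obstructions $(u_n,N_n,\lambda_n)$ with centers $x_n$. For $j>n$ we have $x_j\in N_n$ and $g(x_j)>\lambda_n-\delta_n$, so $\rho\|x_j-x_n\|\le3\delta_n$. Thus $x_n\to x_\infty$, with

$$g(x_\infty)\ge b,\qquad x_\infty\in U,\qquad\|x_\infty-x_n\|+|g(x_\infty)-\lambda_n|=o(D_n).$$

Let $A$ be the approximation at $x_\infty$, and put $\pi(h)=\sup\langle A,h\rangle$. Then $\pi$ is convex, and

$$\pi(h)-d\|h\|-o(\|h\|)\le g(x_\infty+h)-g(x_\infty)\le\pi(h)+o(\|h\|).$$

By (9), on $u_n(\partial\mathbb D^k)$ we have $\pi(x-x_\infty)\le-D_n(1-d/\rho'-o(1))$. This inequality passes to the convex hull. On that hull, therefore,

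$$g(x)+\rho\|x-x_n\|\le\lambda_n-D_n\Big(1-\frac{d+\rho}{\rho'}-o(1)\Big).$$

For large $n$, the hull lies in $N_n\cap\{g<\lambda_n\}$. Extend $u_n|_{\partial\mathbb D^k}$ to a disc in the hull. The linear homotopy from $u_n$ to this disc stays in a small ball about $x_\infty$ contained in $U$. This contradicts the definition of an obstruction. □

THEOREM 2. *Let $\dim Y=m$, and let $F$ be $(\kappa,d)$-regular at $\bar x$ with $\kappa>(m-1)d$. Then (1) holds for all $x$ near $\bar x$.*

*Proof.* Let $\Omega$ be an open ball about $\bar x$ on which Definition 2 holds, and put $h(x)=\operatorname{dist}(0,F(x))$. Fix $0<\rho<\rho'<\kappa-(m-1)d$, and $x_0\in\Omega$ with $H:=h(x_0)>0$. We show that there are points $x$ arbitrarily close to $x_0$ with

$$h(x)+\rho\|x-x_0\|<h(x_0).\tag{10}$$

Choose $a>H>b>0$ with $\rho(a-b)/\rho'<H-b$. Take them so close to $H$ that the closed ball of radius $(a-b)/\rho'$ about $x_0$ lies in $\Omega$, and that on this ball each $C_F(y^*,\cdot)$, $y^*\in S_F$, differs from its value at $x_0$ by less than $H/4$. Fix $y_0\in F(x_0)$ and put

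$$K=\{t\in Y_F^*:\ -C_F(t,x_0)\ge\tfrac H2\|t\|,\ \ \langle t,y_0\rangle=-1\}.$$

This set is compact and convex. It lies in an $(m-1)$-simplex $\Delta$, and there is a continuous retraction $\pi:\Delta\to K$. For $x$ in the ball, the set

$$T(x)=\{t\in K:-C_F(t,x)\ge h(x)\|t\|\}$$

is nonempty and convex, and $T$ has closed graph.

For $t\in\Delta$ put $g_t=-C_F(\pi t,\cdot)/\|\pi t\|$. Let $U_t$ and $V_t$ be the sets of Lemma 3 for $g_t$, $\rho'$, $a$, $b$ and $x_0$. Let $G(t)$ be the set of paths in $U_t$ from $x_0$ to $V_t$. By Lemma 3 the pair $(U_t,V_t)$ is $(m-1)$-connected. Hence $G(t)$, the homotopy fibre of the inclusion, is nonempty and $(m-2)$-connected. Since $g_t(x)$ is jointly upper semicontinuous, $G$ has open graph in the product of $\Delta$ with the space of paths in $\Omega$ starting at $x_0$.

Take endpoints in the selection given by Lemma 1. We obtain a continuous map $t\mapsto x(t)\in V_t$. By Kakutani's theorem, $t\in T(x(t))$ for some $t$. For this $t$, we have $h(x(t))=g_t(x(t))<b$ and $\rho\|x(t)-x_0\|<H-b$. This proves (10).

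Finally, let $x$ be close to $\bar x$, and apply Ekeland's principle on a fixed closed ball about $\bar x$ in $\Omega$. It gives an interior point $x_0$ which minimizes $h+\rho\|\cdot-x_0\|$ and satisfies $\rho\|x_0-x\|\le h(x)$. By (10), $h(x_0)=0$. Let $\rho\uparrow\kappa-(m-1)d$. □

## 5. Application

A point $\bar x\in C$ is $M$-optimal for $(P)$ if $x\in C$ and $f(x)-f(\bar x)\in M$ imply $f(\bar x)-f(x)\in M$. Let $M^*$ be the negative polar cone of $M$.

For small $\varepsilon>0$, let $\mathcal A_\varepsilon$ be the $w^*$-closed convex hull of $0$ and all the sets $A(y^*,x)$ with $y^*\in S_F$, $\|x-\bar x\|\le\varepsilon$ and $|C_F(y^*,x)|\le\varepsilon$. Put $\mathcal A=\bigcap_\varepsilon\mathcal A_\varepsilon$. For $f$ Fréchet differentiable at $\bar x$, consider the rule

$$m^*\circ f'(\bar x)\in\lambda\mathcal A\quad\text{for some }m^*\in M^*\setminus\{0\},\ \lambda\ge0.\tag{11}$$

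It relaxes the conclusion of [2, Theorem 2] by allowing limits and convex combinations.

THEOREM 3. *(a) Let $\dim Y=m$, and let $F$ be $(\kappa,d)$-regular at an $M$-optimal point $\bar x$, with $\kappa>(m-1)d$. If $\operatorname{int}M\ne\emptyset$ and $f$ is Fréchet differentiable at $\bar x$, then (11) holds.*

*(b) If $0<\kappa<(m-1)d$, then (11) fails at a solution of some $(\kappa,d)$-regular problem with $X=\ell_\infty^J$, $Y=\mathbb R^m$, a linear scalar objective and locally Lipschitz $F$. If $\kappa<\sqrt{m-1}\,d$, one can take $X$ Euclidean instead.*

*Proof.* (a) Fix $e\in\operatorname{int}M$. The set $Q=\{m^*\in M^*:\langle m^*,e\rangle=-1\}$ is nonempty, compact and convex. The function $g(y)=\max_{m^*\in Q}\langle m^*,y\rangle$ is negative exactly on $\operatorname{int}M$. By optimality, $g(f(x)-f(\bar x))\ge0$ on $C$.

Let $h\in X$, and suppose that $\sigma=\sup\langle-\mathcal A_\varepsilon,h\rangle\ge0$ is finite. For $y^*\in S_F$, the continuous function $t\mapsto-C_F(y^*,\bar x+th)$ is nonpositive at $0$. For small $t$, uniformly in $y^*$, its upper Dini derivative is at most $\sigma$ wherever the function is positive. Hence $\operatorname{dist}(0,F(\bar x+th))\le\sigma t$.

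Put $\rho=\kappa-(m-1)d$. Theorem 2 gives feasible points within $\sigma t/\rho+t^2$ of $\bar x+th$. Consequently

$$g(f'(\bar x)h)+\lambda\sigma\ge0,\qquad\text{where }\lambda=1+\rho^{-1}\max_{m^*\in Q}\|m^*\circ f'(\bar x)\| .$$

By separation, $0\in Q\circ f'(\bar x)-\lambda\mathcal A_\varepsilon$. Since $Q$ is compact, a single $m^*$ serves for all $\varepsilon$.

(b) Take the mapping of Theorem 1 with $\rho=0$, scaled as in Corollary 1. Let $f(x',v)=v$ and $M=\mathbb R_+$. Every feasible point has $v=0$, so $0$ is $M$-optimal. By Theorem 1(c), the last coordinate vanishes on $\mathcal A$. Hence (11) fails. □

REMARK 2. The problems in (b) satisfy the regularity condition and hypotheses (ii)–(iv) of [2]. Thus hypotheses (i) and (v) cannot both be removed from [2, Theorem 2], even in Euclidean spaces and for an arbitrarily small positive ratio $d/\kappa$.
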